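# Rate of Convergence to Capacity of Geometric Huffman Modulation for Fixed Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric Huffman coding of blocks of $n$ signal points is known to come within $O(1/n)$ of capacity. We determine the true power of $n$ for finite constellations in additive noise with an everywhere positive density. Let $\mathbf a$ list the binary logarithms of the ratios of the nonzero capacity achieving probabilities, and suppose that they are not all rational. Then, for $\gamma>0$, the gap to capacity at the power actually used is $O(n^{-1-\gamma})$ if and only if every multiple $k\mathbf a$ stays at distance at least $ck^{-1/\gamma}$ from the integer lattice, for some $c>0$. The same criterion holds for ordinary Huffman coding. For almost every active power constraint, the gap is therefore $O(n^{-2+\varepsilon})$. For $M^2$-QAM in Gaussian noise, at high enough SNR and almost every power in a fixed compact part of the shaping range, the best exponent is exactly $M/2$. For 16-QAM, every exponent between 1 and 2 occurs on a set of powers that is dense in an interval.

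## I. Introduction

A modulator that parses fair bits with a full prefix-free code generates a dyadic probability mass function (PMF), whose nonzero values are powers of two [3], [4]. Capacity achieving PMFs are rarely dyadic, so the modulator loses mutual information. The loss can be reduced by modulating $n$ signal points jointly.

Böcherer, Altenbach and Mathar [1] proposed to do this by Geometric Huffman Coding (GHC). They showed that the loss is governed by the Kullback-Leibler (KL) distance between the actual and the optimal *output* densities. They bounded it by the KL distance between the *input* PMFs, which GHC minimizes and which is at most one bit per block [2]. The resulting $O(1/n)$ is, to our knowledge, the best published rate for the method. Finer analyses of Huffman codes [6] and of distribution matchers [5] also concern the input side. However, noise can hide large input errors, as is known for random codebooks [7]. How much of the rounding error of GHC survives the channel?

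In this work, we show that the answer is arithmetic. If the noise density is positive and the logarithms of the probability ratios are not all rational, then the exponent of the gap depends only on how well these logarithms can be approximated by fractions with a common denominator. We first show that GHC rounds to powers of two at a common threshold, up to an exponentially small error. We then bound the effect of this rounding on the output from both sides. For 64-QAM at high SNR and almost every power in the range considered, the exponent is 4, where the known bound gives 1.

The closest earlier ideas are these. Szpankowski [6] used Fourier analysis of rounded logarithms to show that the redundancy of Huffman block codes depends on whether a log-ratio is rational. Hensley and Su [8] found the discrepancy of random walks on the circle with badly approximable steps, and our upper bound applies their summation argument to posterior distributions. Bobkov [9] related Diophantine type to the error in the central limit theorem. The lower bounds in [8], [9] take a supremum over all thresholds. Here the Kraft equality fixes one threshold, and the error is observed only through noise, so our lower bound needs a different argument.

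Section II sets up the problem, and Section III describes the codes. Sections IV and V contain the upper and lower bounds, which Section VI combines. Section VII treats typical powers and QAM.

## II. Problem Statement

Consider the memoryless channel $Y=X+Z$ with a finite constellation in $\mathbb C$. Throughout, the noise density $h$ is everywhere positive. Signal point $x_i$ has energy $w_i=|x_i|^2$ and output density $h_i=h(\cdot-x_i)$. Information is measured in nats, and $\mathcal C(E)$ is the capacity under average power constraint $E$.

Let $p$ be a capacity achieving PMF with output density $q$, power $E^*>\min_iw_i$ and mutual information $I^*=\mathcal C(E^*)$. Label its support $S=\{0,\dots,r\}$, with $r\ge1$. Write $P$ and $Q$ for the $n$-fold products of $p$ and $q$. For a function $f$ on $S^n$, put
$$Q_f(y)=\sum_{x\in S^n}f(x)\prod_jh_{x_j}(y_j),$$
where blocks $x$ are written as strings of labels.

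GHC returns a dyadic PMF $f$ on $S^n$, with zeros allowed, that minimizes $\mathrm D(f\|P)$ [2, Prop. 1]. Huffman coding returns one that minimizes $\mathrm D(P\|f)$. **For each $n$, let $f$ be any minimizer of either kind.** Ties may be broken arbitrarily.

Let $E_n$ and $I_n$ be the power and mutual information of $f$ per channel use. We study
$$\Gamma_n=\mathcal C(E_n)-I_n,\qquad D_n=\mathrm D(Q_f\|Q).$$
As in [1], $E_n$ may differ from $E^*$. The *gap exponent* is $\sup\{b:\Gamma_n=O(n^{-b})\}$.

Let $\nu$ be the slope of a supporting line of the concave function $\mathcal C$ at $E^*$. The optimality conditions give $\mathrm D(h_i\|q)=I^*+\nu(w_i-E^*)$ on $S$. Averaging gives the identity of [1, Prop. 1],
$$I_n=I^*+\nu(E_n-E^*)-D_n/n.$$
Thus $D_n/n$ is the vertical distance to the supporting line, and $\Gamma_n\le D_n/n$.

Let $\bar p$ be the average of the $n$ marginals of $f$, and let $\bar Q$ be the $n$-fold product of its output density. The mutual information of $\bar p$ equals $I_n+\mathrm D(Q_f\|\bar Q)/n$, and it is at most $\mathcal C(E_n)$. Hence
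$$\mathrm D(Q_f\|\bar Q)\le n\Gamma_n\le D_n.\tag{1}$$

Put $a_i=\log_2(p_i/p_0)$ and $\mathbf a=(a_1,\dots,a_r)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the distance to the nearest integer point. For $\gamma>0$, our arithmetic condition is
$$\inf_{k\ge1}k^{1/\gamma}\|k\mathbf a\|>0,\tag{$A_\gamma$}$$
where $k$ runs over the integers. Positive constants $c,C$ may depend on the channel, on $p$ and on $\gamma$, and may change between lines. The block length $n$ is taken sufficiently large.

We will need unbiased estimators. The $h_i$ are linearly independent, because the Fourier transform of $h$ is nonzero near the origin and distinct exponentials are independent there. So the Gram matrix $(\int h_ih_j/q)_{i,j\in S}$ is invertible. For each $\phi:S\to\mathbb C$, there is therefore a unique $\hat\phi$ in the span of the bounded functions $h_i/q$ with
$$\int h_i\hat\phi=\phi(i),\qquad i\in S.\tag{2}$$
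This map is linear, $\hat1=1$, and $\sup|\hat\phi|\le C\max|\phi|$.

## III. Optimal Dyadic PMFs as Roundings

Put $g=(\max_ip_i)^{n/2}$, which is exponentially small. For $\kappa>0$, define
$$s(x)=\log_2(\kappa P(x)),\qquad \psi(s)=\kappa\,2^{\lceil s\rceil-s}.$$
Then $P(x)\psi(s(x))$ is the power of two in $[\kappa P(x),2\kappa P(x))$. The function $\psi$ has period one, and $s(x)$ is a constant plus $\sum_ja_{x_j}$.

**Proposition 1.** *There are $\kappa\in[1/2,1]$ and $G:S^n\to[\kappa,2\kappa]$ such that*
$$G(x)=\psi(s(x))\ \text{ whenever }\|s(x)\|>g,\qquad \sum_x|f(x)-P(x)G(x)|\le Cg.\tag{3}$$

*Proof.* Call $u$ a $\kappa$-rounding if each $u(x)$ is a power of two in $[\kappa P(x),2\kappa P(x)]$. Start at $\kappa=1/2$ with the rounding whose entries lie in $[P(x)/2,P(x))$. Increase $\kappa$ to 1, doubling entries one at a time when they meet the lower endpoint.

The total mass starts below 1, ends at 1 or above, and grows by at most $g^2$ per step. So for some $\kappa$ there are $\kappa$-roundings $u^-,u^+$ with
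$$1-g^2\le\sum u^-<1\le\sum u^+\le1+g^2.$$

Let $\Phi(t)=t\ln t$ for GHC and $\Phi(t)=-\ln t$ for Huffman coding. Obtain $\Phi_\kappa$ by subtracting the affine function that agrees with $\Phi$ at $\kappa$ and $2\kappa$. Since all PMFs have mass one, $f$ minimizes
$$\mathcal L(f)=\sum_xP(x)\Phi_\kappa\big(f(x)/P(x)\big)$$
over dyadic PMFs. All $\kappa$-roundings give the same value $\mathcal L_0$.

By strict convexity, $\Phi_\kappa\le0$ on $[\kappa,2\kappa]$, and outside this interval it is at least $c$ times the distance to the interval. Comparing term by term,
$$\mathcal L(f)-\mathcal L_0\ge c\sum_xP(x)\operatorname{dist}\big(f(x)/P(x),[\kappa,2\kappa]\big).\tag{4}$$

We now exhibit a dyadic PMF with $\mathcal L\le\mathcal L_0+Cg^2$.

- For GHC, sort $u^+$ in decreasing order. Both 1 and each partial sum are multiples of the next entry, so some partial sum equals 1. Set the remaining entries to zero. Their mass is at most $g^2$, and each raises $\mathcal L$ by at most $CP(x)\le2Cu^+(x)$.
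- For Huffman coding, start from $u^-$ and double a smallest entry as long as the mass is below 1. The deficit is a multiple of that entry, so the process ends at mass 1. The added mass is at most $g^2$, and $\Phi_\kappa'\le C$.

Hence the sum in (4) is at most $Cg^2$.

Where $\|s\|\le g$, let $G$ be the point of $[\kappa,2\kappa]$ nearest to $f/P$. Elsewhere, $G=\psi(s)$ lies in $[2^g\kappa,2^{1-g}\kappa]$, and $f/P$ is zero or $G$ times a power of two. In both cases
$$|f/P-G|\le(C/g)\operatorname{dist}(f/P,[\kappa,2\kappa]),$$
which gives (3). ∎

## IV. What the Noise Removes

Even when the output is known, $s(X)$ is a sum of $n$ independent random terms. The noise therefore averages the periodic function $\psi$.

**Proposition 2.** *We always have $D_n=O(1)$. If $(A_\gamma)$ holds, then*
$$D_n=O(n^{-\gamma}),\qquad|E_n-E^*|=O(n^{-(1+\gamma)/2}).$$

*Proof.* Let $X\sim P$ have output $Y$. Put
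$$\rho=Q_{PG}/Q=\mathbb E[G(X)\mid Y],\qquad\eta^2=\mathbb E(\rho-1)^2.$$
Then $1/2\le\rho\le2$. The ratio $F=Q_f/Q$ satisfies $F\le C^n$ and $\mathbb E|F-\rho|\le Cg$.

We have $D_n=\mathbb E[F\ln F-F+1]$. Where $F\le4$, the integrand is at most $(F-1)^2\le2(\rho-1)^2+8|F-\rho|$. Where $F>4$, it is at most $F\ln F\le Cn|F-\rho|$. Thus
$$D_n\le2\eta^2+Cng.\tag{5}$$
This proves the first claim.

By (2), the function $\sum_j(\hat w(y_j)-E^*)$ is an unbiased estimator of the block energy minus $nE^*$. Under $Q$ it has mean zero and variance at most $Cn$. So (3) and Cauchy-Schwarz give
$$n|E_n-E^*|\le C\sqrt n\,\eta+Cng.\tag{6}$$
It remains to show that $(A_\gamma)$ implies $\eta\le Cn^{-\gamma/2}$.

Let $\Delta(y)$ be the discrepancy of $s(X)$ modulo one given $Y=y$, that is, the supremum over arcs of the absolute difference between probability and length. The Erdős-Turán inequality [8, Eq. (9)] states that, for every integer $K\ge1$,
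$$\Delta(y)\le\frac CK+C\sum_{k=1}^K\frac1k\Big|\mathbb E\big[e^{2\pi\mathrm iks(X)}\mid Y=y\big]\Big|.$$

The numbers $\tau_{ij}=\int p_ip_jh_ih_j/q$ are positive and sum to one. Conditional independence and $1-\cos2\pi t\ge8\|t\|^2$ give
$$\mathbb E\Big|\mathbb E\big[e^{2\pi\mathrm iks(X)}\mid Y\big]\Big|^2=\Big(\sum_{i,j}\tau_{ij}\cos2\pi k(a_i-a_j)\Big)^n\le e^{-cn\|k\mathbf a\|^2}.$$
Therefore
$$(\mathbb E\Delta^2)^{1/2}\le\frac CK+C\sum_{k=1}^K\frac{e^{-cn\|k\mathbf a\|^2}}k.\tag{7}$$

Take $K=\lfloor n^{\gamma/2}\rfloor$ and sum as in [8]. For $L=1,2,4,\dots$ up to $K$, condition $(A_\gamma)$ separates the points $k\mathbf a$, $0\le k<2L$, by at least $b=cL^{-1/\gamma}$ on the torus. Only $k=0$ has $\|k\mathbf a\|<b$. For $j\ge1$, at most $Cj^r$ of the points have $jb\le\|k\mathbf a\|<(j+1)b$.

Since $nb^2\ge c(K/L)^{2/\gamma}$, the terms of (7) with $L\le k<2L$ contribute at most
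$$\frac CL\exp\big(-c(K/L)^{2/\gamma}\big).$$
Summing over $L$ gives $(\mathbb E\Delta^2)^{1/2}\le C/K$.

Koksma's inequality [10] bounds the error in the mean of $\psi$ by its total variation times the discrepancy. The event $\|s\|\le g$ has conditional probability at most $2g+\Delta$. Hence
$$\Big|\rho-\int_0^1\psi\Big|\le C(\Delta+g).$$
Since $\mathbb E\rho=1+O(g)$, we obtain $\eta\le Cn^{-\gamma/2}$. ∎

## V. What the Noise Leaves

For the lower bound, we change $O(\sqrt n)$ symbols so that $s$ moves by a small amount $\delta$ modulo one. This multiplies $\psi$ by $2^{-\delta}$ unless $s$ crosses an integer. We use a test function that is nearly zero at such crossings, so that it detects the factor $2^{-\delta}$. The test can be estimated from the output with bounded variance.

**Proposition 3.** *There is $c_0\in(0,1/8]$ with the following property. Fix $R\ge1$, and let $n$ be large in terms of $R$. Let $p'$ be a PMF on $S$ with $|p'-p|\le R/\sqrt n$. Let $Q'$ be the $n$-fold product of its output density, and put*
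$$\ell_i=\log_2(p_i'/p_i)-\log_2(p_0'/p_0),\qquad1\le i\le r.$$
*Suppose that an integer $k\ge1$ and a vector $\mathbf v\in\mathbb Z^r$ satisfy*
$$\|k\mathbf a\|\le R/\sqrt n,\qquad|\mathbf v|\le R\sqrt n,\qquad\boldsymbol\ell\cdot\mathbf v\ge0.$$
*Put $z=\min(1,\sqrt n\|k\mathbf a\|)$. If $\mathbf a\cdot\mathbf v\equiv\delta\pmod1$ with $2g<\delta\le c_0z/k$, then*
$$\mathrm D(Q_f\|Q')+g\ge c_R\,\delta^2z^4.\tag{8}$$

*Proof.* Write $H^2$ for the left side of (8). KL distance dominates squared Hellinger distance, so (3) gives
$$\int\big(\sqrt{Q_{PG}}-\sqrt{Q'}\big)^2\le CH^2.\tag{9}$$

*Step 1: two coupled blocks.* Let $N=\sum_i|v_i|$. Form words $u',u\in S^N$ as follows. For $i\ge1$, the word $u'$ contains $\max(v_i,0)$ copies of $i$, and $u$ contains $\max(-v_i,0)$ copies. Pad both with the symbol 0.

Choose an ordered list of $N$ distinct positions uniformly at random, and call them occupied. Fill the other, free, positions independently according to $p$. Placing $u$ or $u'$ in the occupied positions gives blocks $X^u$ and $X^{u'}$ with
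$$s(X^{u'})\equiv s(X^u)+\delta\pmod1.$$
Put $W(u)=\prod_{l\le N}p'_{u_l}/p_{u_l}$. Since $N\le C_R\sqrt n$,
$$W(u')=2^{\boldsymbol\ell\cdot\mathbf v}W(u)\ge W(u)\ge c_R.\tag{10}$$

*Step 2: estimation from the output.* Let $\omega(i)=e^{2\pi\mathrm ika_i}$, let $\chi$ be the product of $\omega$ over the free symbols, and let $m=(\sum_ip_i'\omega(i))^{n-N}$. We claim that
$$\mathbb E[G(X^u)\chi]=W(u)m+O_R(H),\qquad\mathbb E\,G(X^u)=W(u)+O_R(H),\tag{11}$$
and likewise for $u'$.

At the $l$th occupied position, let $\phi_j$ be the indicator of $u_l$ divided by $p_{u_l}$. At a free position, let $\phi_j=\omega$. Define $U(y)$ as the average of $\prod_j\hat\phi_j(y_j)$ over the choice of positions. By (2),
$$\int Q_{PG}U=\mathbb E[G(X^u)\chi],\qquad\int Q'U=W(u)m.$$
Since $Q_{PG}\le2Q$, Cauchy-Schwarz and (9) bound the difference by
$$CH\Big(\int(Q+Q')|U|^2\Big)^{1/2}.$$

To bound this integral, work under either $Q$ or $Q'$ and use the Hoeffding decomposition. Split each factor $\hat\phi_j$ into its mean and its centered part.

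- At an occupied position, the mean is at most $1+C_R/\sqrt n$, and the centered part is bounded by $C$.
- At a free position, the mean has modulus at most 1. The centered part is bounded by $C_R/\sqrt n$, because $|\omega-1|\le2\pi\|k\mathbf a\|$ and $\hat1=1$.

Expand the product as $U=\sum_BU_B$, where $B\subseteq\{1,\dots,n\}$ is the set of centered factors. These terms are orthogonal. Every product of means is bounded by $C_R$. Any $j$ given positions are all occupied with probability at most $(N/n)^j$. Averaging over positions therefore gives
$$\sup|U_B|\le C_R\big(CN/n+C_R/\sqrt n\big)^{|B|}.$$
Thus the second moment of $U$ is at most $C_R(1+C_R/n)^n=O_R(1)$. This proves the first part of (11). Replacing $\omega$ by 1 proves the second.

*Step 3: the test.* Define
$$J=2^\delta G(X^{u'})-G(X^u),\qquad\Theta=1-\cos\big(2\pi ks(X^u)\big).$$
By (3), $J=0$ unless $s(X^u)$ is congruent to some $s\in[-\delta-g,g]$. For such $s$ there are two cases.

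- If $s<-g$, then $G(X^u)=\kappa2^{-s}\le\kappa2^{\delta+g}$ and $G(X^{u'})\ge\kappa$.
- If $|s|\le g$, then $G(X^{u'})=2\kappa2^{-s-\delta}$ and $G(X^u)\le2\kappa$.

Hence $J\ge-Cg$ always. Moreover, $J\ne0$ implies $\Theta\le8\pi^2k^2\delta^2\le8\pi^2c_0^2z^2$.

We can write $\Theta=1-\operatorname{Re}(\zeta\chi)$ with a constant $\zeta$ of modulus one. Put $\theta=1-\operatorname{Re}(\zeta m)$. For large $n$, we have $p_i'\ge p_i/2$ and $N\le n/2$. Expanding the square gives $|\sum_ip_i'\omega(i)|^2\le1-c\|k\mathbf a\|^2$, and so
$$\theta\ge1-|m|\ge c_1z^2,$$
where $c_1\in(0,1]$ does not depend on $R$.

Choose $c_0$ with $8\pi^2c_0^2\le c_1/2$, and put $\epsilon=c_1z^2/2$. Then $J(\Theta-\epsilon)\le Cg$ pointwise. On the other hand, (10) and (11) give
$$\mathbb E[J(\Theta-\epsilon)]=\big(2^\delta W(u')-W(u)\big)(\theta-\epsilon)+O_R(H)\ge c_R\delta z^2-C_RH.$$
Since $g\le H$, inequality (8) follows. ∎

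## VI. Rate of Convergence

We can now prove the main result.

**Proposition 4.** *Suppose that $\mathbf a\notin\mathbb Q^r$. For every $\gamma>0$, the following are equivalent:*

1. *condition $(A_\gamma)$ holds;*
2. *$D_n=O(n^{-\gamma})$;*
3. *$\Gamma_n=O(n^{-1-\gamma})$.*

*In particular, with $1/\infty=0$, the gap exponent is*
$$1+\frac1{\lambda(\mathbf a)},\qquad\text{where }\lambda(\mathbf a)=\sup\Big\{\tau:\inf_{k\ge1}k^\tau\|k\mathbf a\|=0\Big\}.\tag{12}$$

*Proof.* Proposition 2 and (1) give $1\Rightarrow2\Rightarrow3$, and also $\Gamma_n=O(1/n)$ in all cases. Suppose that $(A_\gamma)$ fails. We show that $n^{1+\gamma}\Gamma_n$ is unbounded.

*Choice of $k$ and $n$.* Put $A=2(r+1)/c_0$ and $B=\max(2A,A^{1/\gamma})$. Call $k$ *isolated* if no integer $1\le k'\le Ak$ has $\|k'\mathbf a\|\le\|k\mathbf a\|/B$.

Given a small $\varepsilon>0$, start from a solution $k_0$ of
$$k^{1/\gamma}\|k\mathbf a\|\le\varepsilon.\tag{13}$$
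As long as $k_j$ is not isolated, let $k_{j+1}$ be a corresponding $k'$. This preserves (13), because $B\ge A^{1/\gamma}$.

The process stops. Otherwise, let $\mathbf l_j$ be an integer vector nearest to $k_j\mathbf a$. Then
$$|k_j\mathbf l_{j+1}-k_{j+1}\mathbf l_j|\le k_j\|k_{j+1}\mathbf a\|+k_{j+1}\|k_j\mathbf a\|\le2Ak_0(A/B)^j\to0.$$
So $\mathbf l_j/k_j$ is eventually constant. It converges to $\mathbf a$, which contradicts $\mathbf a\notin\mathbb Q^r$.

Take an isolated $k$ satisfying (13), and let $n=\lceil\|k\mathbf a\|^{-2}\rceil$. Then
$$n\ge\varepsilon^{-2},\qquad1\le\sqrt n\|k\mathbf a\|\le2,\qquad k^{-2}\ge\varepsilon^{-2\gamma}n^{-\gamma}.\tag{14}$$

*Choice of $p'$.* We take $p'=\bar p$. Under $P$, the empirical PMF of a block has mean distance $O(n^{-1/2})$ from $p$. By (3) and $G\le2$, the same holds under $f$. Thus $|\bar p-p|\le C/\sqrt n$.

*Choice of $\mathbf v$.* Put $\beta=c_0/(2k)$ and $L=(r+1)B\sqrt n$. Consider the lattice and its dual
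$$\Lambda=\Big\{\Big(\frac{\mathbf v}L,\frac{\mathbf a\cdot\mathbf v+j}\beta\Big)\Big\},\qquad\Lambda^*=\big\{\big(L(\mathbf l-k'\mathbf a),\beta k'\big)\big\},$$
where $\mathbf v,\mathbf l\in\mathbb Z^r$ and $j,k'\in\mathbb Z$. A nonzero vector of $\Lambda^*$ of length at most $r+1$ would have $0<|k'|\le Ak$ and $\|k'\mathbf a\|\le\|k\mathbf a\|/B$. Since $k$ is isolated, there is no such vector.

Banaszczyk's transference theorem [11] states that the covering radius of a lattice, times the length of a shortest nonzero dual vector, is at most half the dimension. Hence every point lies within $1/2$ of $\Lambda$.

Choose a unit vector $\mathbf t$ with $\boldsymbol\ell=|\boldsymbol\ell|\mathbf t$, and a lattice point within $1/2$ of $(\mathbf t,1)$. It satisfies
$$|\mathbf v|\le3L/2,\qquad\boldsymbol\ell\cdot\mathbf v\ge0,\qquad\beta/2\le\delta:=\mathbf a\cdot\mathbf v+j\le3\beta/2.$$

By (14), $\delta>2g$ when $\varepsilon$ is small. Proposition 3 applies with $z=1$ and with $R$ independent of $\varepsilon$. Together with (1), it gives
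$$n\Gamma_n+g\ge ck^{-2}\ge c\,\varepsilon^{-2\gamma}n^{-\gamma}.$$
As $\varepsilon\to0$, we have $n\to\infty$ and $n^\gamma g\to0$. So $n^{1+\gamma}\Gamma_n$ is unbounded. ∎

The lower bound just obtained holds along a sequence of block lengths. When $\mathbf a$ has no unusually good approximations, we can determine $D_n$ at all large block lengths.

**Proposition 5.** *Let $1,a_1,\dots,a_r$ span a space of dimension $d+1\ge2$ over $\mathbb Q$. Then the gap exponent is at most $d+1$. If $(A_\gamma)$ holds for all $\gamma<d$, it equals $d+1$, and $D_n=n^{-d+o(1)}$. If $(A_d)$ holds, then $D_n=\Theta(n^{-d})$.*

*Proof.* Let $\boldsymbol\alpha$ consist of $d$ coordinates of $\mathbf a$ that, together with 1, are linearly independent over $\mathbb Q$. Clearing denominators gives an integer $T\ge1$ with
$$\|k\boldsymbol\alpha\|\le\|k\mathbf a\|,\qquad\|Tk\mathbf a\|\le C\|k\boldsymbol\alpha\|.$$
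Thus $\boldsymbol\alpha$ and $\mathbf a$ satisfy the same conditions $(A_\gamma)$. By Dirichlet's theorem these fail for $\gamma>d$. Proposition 4 now gives the claims on the exponent and the upper bounds on $D_n$.

For the lower bounds, fix a small $\sigma\in(0,c_0]$. The two forms of Dirichlet's theorem give a nonzero $\mathbf v\in\mathbb Z^d$ and a positive multiple $k$ of $T$ with
$$|\mathbf v|\le\sigma\sqrt n,\qquad\delta:=\|\boldsymbol\alpha\cdot\mathbf v\|\le C\sigma^{-d}n^{-d/2},$$
$$k\le\sigma^{d+1}n^{d/2},\qquad\|k\mathbf a\|\le C_\sigma/\sqrt n.$$
Extend $\mathbf v$ by zeros to $\mathbb Z^r$, and choose its sign so that $\mathbf a\cdot\mathbf v\equiv\delta$.

For $\sigma$ small enough, $k\delta\le C\sigma\le c_0<1/2$. Therefore also
$$k\delta=\|k\mathbf a\cdot\mathbf v\|\le|\mathbf v|\,\|k\mathbf a\|\le c_0\sqrt n\|k\mathbf a\|.$$
Together these bounds say $k\delta\le c_0z$.

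We use Khintchine's transference principle [12, Ch. V]. Under $(A_d)$, it gives $\|\boldsymbol\alpha\cdot\mathbf v\|\ge c|\mathbf v|^{-d}$ for all nonzero integer $\mathbf v$. Under $(A_\gamma)$ for all $\gamma<d$, it gives $\|\boldsymbol\alpha\cdot\mathbf v\|\ge c_\varepsilon|\mathbf v|^{-d-\varepsilon}$ for every $\varepsilon>0$.

In the first case, $\delta\ge cn^{-d/2}$ and $z\ge c$. In the second, $\delta\ge n^{-d/2-o(1)}$ and $z\ge n^{-o(1)}$. Proposition 3 with $p'=p$ and $\boldsymbol\ell=0$ completes the proof. ∎

## VII. Application: Typical Powers and QAM

The vector $\mathbf a$ is dictated by the channel and the power constraint. We now find which arithmetic cases occur.

Mutual information is real analytic in the relative interior of each face of the probability simplex. Indeed, near $p$ it equals $\sum_ip_i'\mathrm D(h_i\|q)-\mathrm D(q'\|q)$, where $q'$ is the output density of $p'$. Here $q'/q-1$ is linear in $p'-p$ with bounded coefficients, so the last term has a convergent power series.

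The Hessian is the form $\mathbf t\mapsto-\int(\sum_it_ih_i)^2/q$, which is negative definite. So the capacity achieving PMF is unique. By the implicit function theorem, an interior maximizer on a face depends analytically on the multiplier $\nu$. If $w$ is not constant on the face, the power has negative derivative in $\nu$ and may be used as the parameter instead.

**Proposition 6.** *For any finite constellation and positive noise density, and for almost every power constraint that the capacity achieving PMF meets with equality,*
$$\Gamma_n=O(n^{-2+\varepsilon})\quad\text{for every }\varepsilon>0.$$

*Proof.* Supports on which $w$ is constant account for finitely many powers. The remaining optimal PMFs lie on countably many analytic arcs parametrized by power. On each arc some $a_i$ is nonconstant, since the power varies.

Preimages of null sets under a nonconstant analytic function are null. Almost every real number satisfies $(A_\gamma)$ for all $\gamma<1$. Since $\|k\mathbf a\|\ge\|ka_i\|$, Proposition 2 and (1) apply. ∎

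Now let the noise be circularly symmetric Gaussian with unit variance. For even $M\ge4$, let $M^2$-QAM have real and imaginary parts in $\{\pm t,\pm3t,\dots,\pm(M-1)t\}$.

Replacing a PMF by the product of its two marginals preserves power and does not decrease mutual information. By uniqueness, $p$ is therefore the product of two copies of a symmetric one-dimensional PMF. Let $b_j$ be the probability that this PMF gives to each of $\pm(2j+1)t$. If all $b_j$ are positive, put
$$\alpha_j=\log_2(b_j/b_0),\qquad1\le j\le d=M/2-1.$$
With the point $t+\mathrm it$ labeled 0, the coordinates of $\mathbf a$ are the sums $\alpha_i+\alpha_j$, where $\alpha_0=0$. So $\mathbf a$ and $\boldsymbol\alpha$ satisfy the same conditions $(A_\gamma)$.

In the remaining proofs, $h(y)=\pi^{-1/2}e^{-y^2}$ and $q$ denote the one-dimensional densities.

**Proposition 7.** *Consider 16-QAM with any $t>0$ and a power constraint $2t^2<E\le10t^2$. Suppose that*
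$$\alpha=\log_2\frac{E-2t^2}{18t^2-E}$$
*is irrational, with irrationality exponent $\mu\in[2,\infty]$. Then the gap exponent is $1+1/(\mu-1)$.*

*Proof.* Along $b_0+b_1=1/2$, the derivative in $b_1$ of the one-dimensional mutual information is
$$2\int_0^\infty\big(h(y-t)-h(y+t)\big)\ln\frac{q(2t-y)}{q(2t+y)}\,\mathrm dy.$$
The points $t$ and $3t$ contribute $(b_0-b_1)(h(y-t)-h(y+t))$ to $q(2t-y)-q(2t+y)$. The two negative points contribute positively. So the derivative is positive for $b_1\le b_0$, and the constraint is met with equality for $E\le10t^2$.

Solving $4t^2(b_0+9b_1)=E$ gives $\alpha_1=\alpha$. Finally, $\lambda(\alpha)=\mu-1$, so (12) applies. ∎

Each value of $\mu\in[2,\infty]$ occurs on a dense set of reals. Hence every gap exponent in $[1,2]$ occurs on a dense subset of $(2t^2,10t^2)$. In particular, the exponent 1 obtained from [1], [2] cannot be improved for all powers at once. At $E=6t^2$, finding the gap exponent is the same problem as finding the irrationality exponent of $\log_23$.

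**Proposition 8.** *Fix an even $M\ge4$ and a compact interval $\mathcal K\subset(2,\,2(M^2-1)/3)$. There is $t_0$ such that, for every $t\ge t_0$ and almost every power constraint $E\in t^2\mathcal K$, the gap exponent of $M^2$-QAM is $M/2$, and*
$$D_n/n=n^{-M/2+o(1)}.$$

*Proof.* Write the multiplier as $\nu=\xi/t^2$, with $\xi$ in a compact interval $\mathcal U\subset(0,\infty)$. As $t\to\infty$, mutual information tends to input entropy uniformly, by Fano's inequality. So the maximizer tends, uniformly on $\mathcal U$, to the sampled Gaussian $b_j\propto e^{-\xi(2j+1)^2}$.

For large $t$, the maximizer therefore has full support and is analytic in $\xi$. Choose $\mathcal U$ large enough that the resulting powers cover $t^2\mathcal K$.

We show that, for large $t$, the curve $\xi\mapsto\boldsymbol\alpha$ lies in no affine hyperplane. With $h_j=h(\cdot-(2j+1)t)$, the optimality conditions read
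$$\ln b_j=C(\xi)-\xi(2j+1)^2-L_j,\qquad L_j=\int h_j\ln\frac q{b_jh_j},\tag{15}$$
where $C(\xi)$ does not depend on $j$.

We expand $L_j$ in the manner of the high-SNR analysis in [14]. Consider one other point at distance $2t$, with probability $\varrho b_j$. Substituting $y=t+x/(4t)$ gives
$$\int h(y)\ln\Big(1+\varrho\frac{h(y-2t)}{h(y)}\Big)\mathrm dy=\frac{e^{-t^2}}{4t\sqrt\pi}\int e^{-x/2-x^2/(16t^2)}\ln(1+\varrho e^x)\,\mathrm dx.$$
By dominated convergence, this is $\epsilon_t(\sqrt\varrho+o(1))$, where $\epsilon_t$ is a positive constant times $e^{-t^2}/t$. The estimate is uniform for $\varrho$ in compact subsets of $(0,\infty)$. It is unchanged if the integral is restricted to $y>0$. A point at distance $4t$ or more gives $o(\epsilon_t)$.

Subadditivity of $\ln(1+\cdot)$ bounds $L_j$ above by the sum of these single-point integrals. For a matching lower bound, split the real line at $(2j+1)t$ and keep only the nearest neighbor, if any, on each side. Hence, uniformly on $\mathcal U$,
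$$\frac{L_j}{\epsilon_t}\to F_j(\xi)=\begin{cases}e^{4j\xi}+e^{-4(j+1)\xi},&0\le j<d,\\ e^{4d\xi},&j=d.\end{cases}$$

Suppose that the curve lies in a hyperplane for arbitrarily large $t$. For each such $t$, some sum $\sum_{j=0}^dc_j\ln b_j$ is constant in $\xi$, with $\sum c_j=0$ and $\sum c_j^2=1$. By (15), $\sum c_jL_j/\epsilon_t$ is affine in $\xi$.

Pass to a subsequence along which the coefficients converge. In the limit, $\sum c_jF_j$ is affine. For $j<d$, the coefficient of $e^{-4(j+1)\xi}$ is $c_j$, so $c_j=0$. Then $c_d=0$ as well, a contradiction.

Kleinbock and Margulis [13] proved that almost every point of a real analytic curve in $\mathbb R^d$ that lies in no affine hyperplane is not very well approximable. This means that $(A_\gamma)$ holds for all $\gamma<d$. Outside a countable set of $\xi$, the numbers $1,\alpha_1,\dots,\alpha_d$ are also independent over $\mathbb Q$. Null sets of $\xi$ correspond to null sets of powers, so Proposition 5 applies with $d+1=M/2$. ∎

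For 64-QAM in this regime, the gap to capacity is $O(n^{-4+\varepsilon})$ and, by Proposition 2, the power offset is $O(n^{-2+\varepsilon})$. These statements are asymptotic in $n$, with constants that depend on $t$ and $E$.
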